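# POST HOC CERTIFICATES FROM A FROZEN MULTIPLIER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Local scores predict what a data exchange gains after retraining, and a certificate must bound what they miss. Anonymous (2027) give such a bound over an entire exchange neighbourhood, with a one-sided correction that is invariant under affine changes of parameters. We give a shorter proof with the same hypotheses and constant. Adding the stationarity equation to the utility, with a multiplier held fixed, writes the utility along an exchange as $-a(t)+(t-\tau)b(t)$ for two scalar functions $a$ and $b$. The curvature hypotheses are exactly bounds on $a''(\tau)$ and $b'(\tau)$, so the certificate follows from the product rule and Taylor's theorem. The same two functions give the invariance. No equation for the second derivative of the trained model is needed, and the argument extends to cases where that derivative does not exist.

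## 1 INTRODUCTION

Once a selector has returned a subset, one would like to know that no small exchange improves it much. Retraining every alternative is too expensive, while influence scores give only the initial rate of improvement. The main theorem of Anonymous (2027, Theorem 4.2), which we call the source paper, closes this gap. It bounds the best retrained gain by the best predicted gain plus a correction quadratic in the exchanged fraction.

The original proof computes how the trained parameters accelerate as weight is transferred. It differentiates the vector stationarity equation twice, solves for the acceleration, and substitutes the result into the second derivative of the target. A separate calculation with seven transformation rules establishes invariance.

The acceleration enters only through its product with the target gradient. We remove that gradient first, using a Lagrange multiplier frozen at the point under study. This cancellation is classical. What makes it effective here is that the two resulting terms are the ones the theorem's hypotheses control.

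1. **The certificate from one scalar identity.** Equation (7) yields both the local score and the correction.
2. **Invariance from the same identity.** The quantities in the theorem are values or derivatives of scalar functions that affine changes of parameters leave unchanged.
3. **One derivative fewer.** With curvature expressed through second differences, the argument covers $C^2$ training losses and $C^1$ targets.

Appendix A contains the whole proof of the theorem and uses only the implicit function theorem and elementary calculus. Appendix B concerns regularity and is not needed for that proof.

## 2 Background and Motivation

### 2.1 Background

**Scores and certificates.** The scores are influence functions (Koh & Liang, 2017). When utility is concave in the weights, their sorted gap is the Frank–Wolfe gap and already bounds regret (Jaggi, 2013). The certificate beyond concavity, its hypotheses and its scalar envelope are due to the source paper, whose proof is the only earlier one we know. We keep its last step, a Taylor bound followed by maximization over exchanges.

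**Second derivatives through training.** Higher-order influence methods differentiate the fitted parameters repeatedly (Giordano et al., 2019; Basu et al., 2020). For general bilevel problems, Dyro et al. (2022) solve for the second derivative of the solution map and contract it with the target gradient, as Theorem A.1 of the source paper does. The second-order adjoint method instead differentiates the multiplier and solves an equation for its derivative (see Xue, 2025).

**Fixed multipliers.** Using a stationary Lagrangian to discard the acceleration of a feasible curve is the standard device behind second-order optimality conditions (Nocedal & Wright, 2006, Chapter 12) and reduced Hessian formulas (Hinze et al., 2009, Section 1.6). We borrow this device, but invoke none of those results. The source paper also pairs stationarity with a fixed vector in its Appendix I, to obtain a different bound under assumptions on a whole parameter region. The identity used there corresponds to $\tau=0$, $t=1$ in Equation (7).

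### 2.2 Motivation

The certificate needs one number at each point of an exchange path, namely the second derivative of utility. Differentiating the parameters twice, or the multiplier once, produces a whole vector that is then contracted away. Pairing with the multiplier before differentiating avoids that vector, and also explains why the hypotheses group their terms as they do.

## 3 Regret along Exchange Paths

### 3.1 Training rule and regret

Fix $1\le k<N$. Give a size-$k$ subset $S\subset\{1,\dots,N\}$ the weights $w_S=k^{-1}\mathbf 1_S$. For example losses $\ell_i$, a regularizer $r_0$ and a target loss $R$ on $\mathbb R^p$, put

$$
L(\theta,w)=r_0(\theta)+\sum_i w_i\ell_i(\theta),\qquad
\theta(w)=\arg\min_\theta L(\theta,w),\qquad
F(w)=-R(\theta(w)). \tag{1}
$$

A size-$k$ alternative $T$ has radius $q=|T\setminus S|$, which is at most $q_{\max}=\min(k,N-k)$. For $1\le Q\le q_{\max}$, let

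$$
\mathrm{Reg}_{k,\le Q}(S)=\max_{|T|=k,\ |T\setminus S|\le Q}\{F(w_T)-F(w_S)\}. \tag{2}
$$

The choice $Q=q_{\max}$ gives the unrestricted regret $\mathrm{Reg}_k(S)$.

### 3.2 Chords, scores and path quantities

For an alternative $T$ of radius $q$, write $d=w_T-w_S$, so that $\|d\|_1=2q/k$. Along the chord $0\le t\le1$, define

$$
D=\sum_i d_i\ell_i,\qquad L_t=L(\cdot,w_S)+tD,\qquad
\theta_t=\theta(w_S+td),\qquad f(t)=-R(\theta_t).
$$

At a point $\tau$ of the chord, with all derivatives evaluated at $\theta_\tau$, set

$$
H=\nabla^2L_\tau,\qquad u=H^{-1}\nabla D,\qquad v=H^{-1}\nabla R,\qquad E_H=u^\top Hu. \tag{3}
$$

When $E_H>0$, the curvature margin and exchange strength of the source paper are

$$
\mu_H=\frac{\nabla^2R[u,u]-\nabla^3L_\tau[v,u,u]}{E_H},\qquad
\beta_H=\frac{2\,|\nabla^2D[v,u]|}{\|d\|_1\sqrt{E_H}}. \tag{4}
$$

The scores use $v$ at $\tau=0$, where it does not depend on $T$:

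$$
h_i=v^\top\nabla\ell_i(\theta_0),\qquad
\Gamma_q(S)=\max_{|T|=k,\ |T\setminus S|=q}h^\top(w_T-w_S). \tag{5}
$$

Thus $k\Gamma_q(S)$ is the sum of the $q$ highest scores outside $S$ minus the sum of the $q$ lowest inside.

## 4 From Stationarity to the Certificate

### 4.1 The main certificate

**Assumption 4.1 (Path geometry at radius $q$).** On every chord of radius $q$, the minimizer $\theta_t$ is unique and continuous in $t$, and $H\succ0$. Near the solution path, $\ell_i$ and $r_0$ are $C^3$ and $R$ is $C^2$. There are constants $m_q\in\mathbb R$ and $\beta_q,\bar z_q\in[0,\infty)$ such that, at every point of these chords with $E_H>0$,

$$
\mu_H\ge m_q,\qquad \beta_H\le\beta_q,\qquad \sqrt{E_H}\le\bar z_q\|d\|_1 .
$$

The source paper works with a $C^2$ solution branch (see its Appendix A and the hypotheses of its Theorems B.2 and B.4), although its main text says only that the solution is single-valued. Continuity is therefore no added restriction. Remark B.2 shows that it cannot be omitted.

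**Theorem 4.2 (One-sided certificate; Anonymous, 2027).** *Let Assumption 4.1 hold for $1\le q\le Q$. Then*

$$
\boxed{\ \mathrm{Reg}_{k,\le Q}(S)\le\max\Big\{0,\ \max_{1\le q\le Q}\Big[\Gamma_q(S)+2P_q\Big(\frac qk\Big)^2\Big]\Big\},\ }
\qquad P_q=\max_{0\le z\le\bar z_q}\{-m_qz^2+\beta_qz\}. \tag{6}
$$

*If $E_H$ vanishes on all chords of radius $q$, one may take $P_q=0$. Invertible affine changes of parameters preserve the scores and $E_H,\mu_H,\beta_H$, and hence the hypotheses and the bound.*

Neither concavity of $F$ nor a sign for $m_q$ is assumed. Given the constants, evaluating (6) requires only the model trained on $S$.

**The envelope in closed form.** If $m_q>0$ and $\beta_q\le2m_q\bar z_q$, the vertex of the parabola is feasible and $P_q=\beta_q^2/(4m_q)$. In every other case the derivative $\beta_q-2m_qz$ is nonnegative on $[0,\bar z_q]$, and $P_q=\beta_q\bar z_q-m_q\bar z_q^2$.

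### 4.2 The scalar identity

Fix $\tau$, hold $v$ at its value there, and write $\partial_v=v^\top\nabla$. Define

$$
a(t)=(R-\partial_vL_\tau)(\theta_t),\qquad b(t)=\partial_vD(\theta_t).
$$

Because $L_t=L_\tau+(t-\tau)D$ and $\partial_vL_t(\theta_t)=0$,

$$
\underbrace{f(t)}_{\text{retrained utility}}
=\underbrace{-\,a(t)}_{\text{flat at }\tau}
+\underbrace{(t-\tau)\,b(t)}_{\text{exchange term}} . \tag{7}
$$

The numerators in (4) are $a''(\tau)$ and $2|b'(\tau)|$. The hypotheses therefore bound the two terms of $f''(\tau)=-a''(\tau)+2b'(\tau)$ directly. Appendix A gives the details, and Table 1 lists what they replace.

*Table 1: Steps of the two proofs. Equation numbers in the middle column are those of the source paper.*

| Step | Source paper | Present proof |
|---|---|---|
| Velocity of $\theta_t$ | Differentiate stationarity, (19) | Same |
| Acceleration of $\theta_t$ | Differentiate again and solve, (24) and (20) | Not computed |
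| Slope and curvature of utility | Substitute into the chain rule, (21)–(26) | Product rule in (7) |
| Invariance | Seven transformation rules, (42), then substitution | $a$, $b$ and $D(\theta_t)$ are unchanged |
| Regret bound | Envelope, Taylor bound, maximization | Same |

## 5 Conclusion

The one-sided certificate is Taylor's theorem applied to the scalar identity (7). The margin $\mu_H$ measures the curvature of the target once a multiplier has removed its gradient, and $\beta_H$ measures the drift of the exchange score with that multiplier held fixed. This reading proves the full theorem, including its invariance, without a second-order sensitivity equation.

## A Proof of the certificate

*Proof of Theorem 4.2.* Fix an alternative $T$ of radius $1\le q\le Q$. The path $\theta_t$ is a continuous solution of $\nabla L_t(\theta)=0$ with invertible Hessian. By the implicit function theorem, it is $C^2$ on $[0,1]$ with velocity $-u$.

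Fix $\tau\in[0,1]$, take $u,v,E_H$ at $\tau$, and put

$$
A=R-\partial_vL_\tau,\qquad a(t)=A(\theta_t),\qquad b(t)=\partial_vD(\theta_t).
$$

Adding $0=\partial_vL_\tau(\theta_t)+(t-\tau)\,\partial_vD(\theta_t)$ to $f(t)=-R(\theta_t)$ gives $f(t)=-a(t)+(t-\tau)b(t)$. Since $\nabla A(\theta_\tau)=\nabla R-Hv=0$, every chain-rule term containing $\nabla A$ vanishes at $\tau$, and

$$
a'(\tau)=0,\qquad
a''(\tau)=\nabla^2R[u,u]-\nabla^3L_\tau[v,u,u],\qquad
b'(\tau)=-\nabla^2D[v,u]. \tag{8}
$$

**The bound.** Taking $\tau=0$ gives $f'(0)=b(0)=h^\top d\le\Gamma_q(S)$. At any $\tau$ with $E_H>0$, let $z=\sqrt{E_H}/\|d\|_1\in[0,\bar z_q]$. By (4), (8) and Assumption 4.1,

$$
f''(\tau)=-a''(\tau)+2b'(\tau)\le\|d\|_1^2\,(-m_qz^2+\beta_qz)\le\|d\|_1^2P_q. \tag{9}
$$

If $E_H=0$, then $u=0$ and $f''(\tau)=0$. The bound $f''(\tau)\le\|d\|_1^2P_q$ then holds because $P_q\ge0$, also under the convention for degenerate radii. Taylor's theorem and $\|d\|_1=2q/k$ give

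$$
F(w_T)-F(w_S)=f(1)-f(0)\le\Gamma_q(S)+2P_q(q/k)^2 .
$$

Maximizing over $T$, with gain zero for $T=S$, proves (6).

**Invariance.** Compose all losses with $\varphi(\eta)=B\eta+c$, where $B$ is invertible. This preserves smoothness and positive definiteness, and the solution path becomes $\varphi^{-1}(\theta_t)$. For any differentiable $g$,

$$
\partial_{B^{-1}v}(g\circ\varphi)=(\partial_vg)\circ\varphi .
$$

The multiplier is the unique vector that makes $R-\partial_vL_\tau$ critical at the trained model, so the new multiplier is $B^{-1}v$. Hence $a(t)$, $b(t)$ and the scores $h_i=\partial_v\ell_i(\theta_0)$ are unchanged. So is $E_H=-\frac{d}{dt}D(\theta_t)\big|_{t=\tau}$. By (8), so are $\mu_H=a''(\tau)/E_H$ and $\beta_H=2|b'(\tau)|/(\|d\|_1\sqrt{E_H})$. □

## B Regularity of the solution path

Appendix A uses the existence of the acceleration but never its value. Second differences remove even that use. We rely on Schwarz's classical criterion: a continuous function $g$ on an interval is convex if $\liminf_{\varepsilon\downarrow0}\Delta_\varepsilon g(\tau)\ge0$ at every interior point (see Weil, 1976), where

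$$
\Delta_\varepsilon g(\tau)=\frac{g(\tau+\varepsilon)+g(\tau-\varepsilon)-2g(\tau)}{\varepsilon^2}.
$$

**Proposition B.1 (Certificate with one derivative fewer).** *In Assumption 4.1, require only $\ell_i,r_0\in C^2$ and $R\in C^1$. Replace $\mu_H\ge m_q$ by*

$$
\liminf_{\varepsilon\downarrow0}\Delta_\varepsilon a(\tau)\ge m_qE_H\qquad(0<\tau<1), \tag{10}
$$

*where $a$ is the function attached to $\tau$ in (7). Then (6) still holds.*

*Proof.* The path is now $C^1$ with velocity $-u$, so $f,a,b$ are $C^1$. Identity (7), the first and third formulas of (8), and $f'(0)=h^\top d$ remain valid. By (7),

$$
\Delta_\varepsilon f(\tau)=-\Delta_\varepsilon a(\tau)+\frac{b(\tau+\varepsilon)-b(\tau-\varepsilon)}{\varepsilon}.
$$

The upper limit of the right side is at most $-m_qE_H+2b'(\tau)$. As in (9), this is at most $K=\|d\|_1^2P_q$. Thus $Kt^2/2-f(t)$ is convex, and its tangent at zero gives $f(1)-f(0)\le f'(0)+K/2$. Maximize over $T$. □

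Under the original smoothness, (8) shows that (10) follows from $\mu_H\ge m_q$. The proposition also allows paths with no acceleration. For example, $\ell_{1,2}=\frac12(\theta\pm1)^2$ and $r_0=|\theta|^3/3$ give $\theta_t+\theta_t|\theta_t|=2t-1$, whose solution is not twice differentiable at $t=1/2$.

**Remark B.2 (Uniqueness does not replace continuity).** For convex training objectives, continuity is automatic. The local stationary branch supplied by the implicit function theorem consists of minimizers, so it equals $\theta_t$. Without convexity, a unique nondegenerate minimizer can jump, and (6) can fail.

Take $N=2$, $k=1$, $S=\{1\}$ and

$$
g(\theta)=\theta e^{2-\theta},\qquad
\ell_1=\tfrac12(g+1)^2,\qquad \ell_2=\tfrac12(g-1)^2,\qquad
r_0=\max\{0,\theta(2-\theta)\}^4 .
$$

These functions are $C^3$, and $L_t=\frac12(g-2t+1)^2+r_0+2t(1-t)$. The zero set of $r_0$ is $Z=(-\infty,0]\cup[2,\infty)$. The function $g$ maps $Z$ bijectively onto $(-\infty,2]$, with $g'\ne0$ on $Z$. For every $t<3/2$, the unique minimizer is therefore the point of $Z$ where $g=2t-1$. There $H=(g')^2>0$ and $E_H=4$.

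Choose a smooth $R$ equal to $1$ on $(-\infty,1/2]$ and to $0$ on $[3/2,\infty)$. Its derivatives vanish on $Z$, so all scores are zero and $m_1=\beta_1=0$, $\bar z_1=1$ are valid constants. The right side of (6) is zero. However, $\theta_0<0$ and $\theta_1>2$, so the regret is one. The source paper's $C^2$ branch hypothesis excludes this example, as does the continuity in Assumption 4.1.
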